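# Between a Bit and a Nat: The Entropy Limit of Cause-Effect Attribution under Interacting Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

The CASCADE score orients a pair of event sequences when the delays between causes and effects have low enough entropy. We ask how far such an entropy condition can be relaxed, by any method, if the delays may depend on each other.

We study stationary pairs with a Poisson cause, in which trigger rates depend on the ages of the cause events that have not yet fired. If additional such events never lower the total effect rate, the direction stays identifiable for more than one bit beyond the break-even point of the score. If they also never raise one another's rates, it stays identifiable for one nat. This constant is optimal at all rates: arbitrarily close to it, we construct opposite causal models with the same observed law. The one-bit result follows from an entropy lower bound for every stationary online matching of two independent Poisson processes.

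## 1 Introduction

Imagine a log of requests and a log of responses, where each request produces at most one response. How unpredictable may the waiting times be before the two logs stop revealing which drives which?

Cüppers, Xu, Musa and Vreeken [1] give a sufficient condition. In their model, each event of a Poisson process triggers an effect with some probability, after an independent delay. Their Theorem 2 orients the pair if the entropy of that delay is below an explicit threshold.

Under independent delays, this threshold restricts only their score, since the joint law always reveals the delay distribution [2, 3]. The appeal of the condition is that it mentions only rates and the law of a single delay, and Section 3.3 of [1] already applies it outside the model. Requests that share a server, for example, have dependent delays. For such systems it is not clear what the right threshold is.

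In this paper, we let the trigger rate of a cause event depend on the ages of all cause events that are still waiting. We assume that more waiting events never lower the total rate of effects. Let $h_0$ be the delay entropy, in nats, at which the score of [1] breaks even. We show the following.

- The direction is identifiable below $h_0+\log(3e/4)$, a margin of $1.02$ bits.
- If waiting events never speed each other up, it is identifiable below $h_0+1$.
- No method can guarantee identifiability up to any larger threshold, even in this smaller class.

If the noise is an independent Poisson process, as in [1], the same three statements hold with the noise term removed from $h_0$. For unit rate, certain triggering and no noise, [1] allows a delay entropy of $1$ nat. Our two guarantees allow $1.71$ and $2$ nats, and $2$ is the limit.

## 2 Preliminaries

Logarithms are natural. The cause $S_i$ has rate $\lambda$, the effect $S_j$ has total rate $\mu$, and cause-effect pairs occur at rate $m$, where $0<m\le\min(\lambda,\mu)$. Hence $\alpha=m/\lambda$ is the trigger probability, and $\beta=m/\mu$ is the fraction of effects that are not noise. The delay of a typical pair has density $p$ and differential entropy $H(p)$. We write $H_B$ for the binary entropy and set

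$$\psi(x)=-\frac1x\int_0^x\log(1-u)\,du=1+\frac{1-x}{x}\log(1-x).$$

This function increases from $\psi(0+)=0$ to $\psi(1)=1$.

**The Break-Even Point** Without an edge, the code of [1] spends $\mu(1-\log\mu)$ per unit time on $S_j$. With the edge, it spends $\lambda H_B(\alpha)+mH(p)+(\mu-m)(1-\log(\mu-m))$. The saving is $m(h_0-H(p))$, where

$$h_0=1-\log m-\frac{H_B(\alpha)}{\alpha}-\frac{H_B(\beta)}{\beta}=\log\frac{m}{\lambda\mu}+\psi(\alpha)+\psi(\beta)-1.\tag{1}$$

The hypothesis of Theorem 2 in [1] is $H(p)<h_0+\log\beta$, when its self-delay law is read as the exponential law of rate $\mu$. Removing the noise term from Eq. (1) gives

$$h_1=1-\log m-H_B(\alpha)/\alpha\ \ge\ h_0 .$$

**Tools** We use four standard results.

- *Watanabe's theorem* [4]. Point processes with no common points and constant intensities in a filtration are independent Poisson processes. Their future is independent of the past of that filtration.
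- *Poisson arrivals see time averages* [6]. A stationary adapted process, seen just before a typical event of such a Poisson process, has its stationary law.
- *Mecke's formula* [7]. For a Poisson process $\zeta$ of intensity $\nu$, $\;\mathbb E\sum_{y\in\zeta}F(y,\zeta-y)=\int\mathbb E F(y,\zeta)\,\nu(dy)$ whenever $F\ge0$.
- *Harris' inequality* [7]. Two bounded functions of a Poisson process are nonnegatively correlated if adding a point almost never increases either of them.

Here and below, $\zeta\pm y$ denotes adding or removing the point $y$.

## 3 Theory

### 3.1 Interacting Delays

A cause event is *pending* until it triggers its effect, and forever if it never does. Let $\eta_t\subset[0,\infty)$ be the set of ages of the pending events at time $t$. The history $\mathcal H_t$ contains all events up to time $t$ and records which triggered which.

A *mechanism* $i\to j$ is a stationary process without simultaneous events that has the following intensities with respect to $\mathcal H_t$.

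1. Cause events arrive at rate $\lambda$.
2. A pending event of age $y$ triggers at rate $r(y,\eta_{t-}-y)$.
3. Noise events of type $j$ arrive at rate $r_0(\eta_{t-})$.

The functions $r$ and $r_0$ are nonnegative and measurable. The total effect rate is

$$R(\eta)=r_0(\eta)+\sum_{y\in\eta}r(y,\eta-y),\qquad \mu=\mathbb E R(\eta_0)<\infty .$$

We call a mechanism

- **excitatory** if $R$ is nondecreasing under inclusion and $R(\eta)=\lim_{W\to\infty}R(\eta\cap[0,W])$;
- **competitive** if it is excitatory and $r(y,\xi)$ is nonincreasing in $\xi$.

It has **constant noise** if $r_0\equiv\lambda_j$.

The model of [1] with a delay density is competitive and has constant noise: take $r(y,\xi)=\alpha p(y)/(1-\alpha\int_0^yp)$. The same holds for an exponential server with a time-out that uses first-in-first-out, last-in-first-out or processor sharing. A mechanism that fires only when two recent events are pending is excitatory but not competitive.

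### 3.2 Identifiability

A mechanism $i\to j$ is *identifiable* if no mechanism $j\to i$, including one that never triggers, yields the same law of $(S_i,S_j)$. We first describe when this fails.

**Theorem 1.** *For an excitatory mechanism, the following are equivalent: (a) it is not identifiable; (b) $S_i$ and $S_j$ are independent Poisson processes; (c) $R(\eta_0)=\mu$ almost surely.*

The proof is in Appx. A.1. Condition (c) describes a saturated system, in which the pending events affect only which cause is answered next. It remains to find how concentrated the delays of such a system can be.

**Arbitrary Interactions** Let $S_i$ and $S_j$ be independent Poisson processes. An *online attribution* is a jointly stationary one-to-one matching of some events of $S_j$ to earlier events of $S_i$, such that the events after any time $t$ are independent of $\mathcal H_t$. It may use unlimited memory and randomization.

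**Theorem 2.** *Every online attribution between independent Poisson processes satisfies*

$$H(p)\ \ge\ h_0+1-\min\{\log\tfrac43,\ \psi(\alpha),\ \psi(\beta)\}.$$

*Consequently, every excitatory mechanism with $H(p)<h_0+\log(3e/4)$ is identifiable.*

We prove this in Appx. A.2 and A.3. The difficulty is that a rule can make the pending set more regular than a Poisson process, so that later effects find a cause at a preferred age. We measure this regularity by relative entropy, which cannot accumulate in a stationary system. A counting bound that holds for arbitrary choice functions then limits what a single attribution can gain.

**Competing Causes** Under competition, adding a cause event keeps the others pending for longer. Empty regions are then at least as likely as in a Poisson process, and the loss term disappears.

**Theorem 3.** *Every competitive mechanism with $H(p)<h_0+1$ is identifiable.*

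The proof is in Appx. A.4. The next result shows that one nat is the limit.

**Theorem 4.** *For all $0<m\le\min(\lambda,\mu)$ and $\varepsilon>0$, there is a competitive mechanism $i\to j$ with these rates and $H(p)\le h_0+1+\varepsilon$ whose observed law is also that of a competitive mechanism $j\to i$ with pair rate $m$. Both mechanisms can be taken to have constant noise if $h_0$ is replaced by $h_1$.*

We describe the mechanism in Sec. 4 and analyze it in Appx. A.5.

**Constant Noise** If $r_0$ is constant, condition (c) says that the trigger rates sum to $m$. Deleting the noise events therefore turns a non-identifiable mechanism into another one with $\mu=m$, for which $h_0=h_1$. Theorems 2–4 now give the following.

**Corollary 5.** *Assume constant noise, of any rate. Excitatory mechanisms are identifiable if $H(p)<h_1+\log(3e/4)$. Competitive mechanisms are identifiable if*

$$H(p)+H_B(\alpha)/\alpha<2-\log(\alpha\lambda),$$

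*and the constant $2$ cannot be increased for any $\lambda$, $\alpha$ or $\lambda_j$.*

### 3.3 Connection to Description Length

Theorem 2 also says how conservative the code of [1] is. On independent Poisson sequences, an edge supported by a fixed online attribution lengthens the expected description by more than one bit per matched pair. By the construction below, the excess can be made arbitrarily close to one nat or less. As $\min(\alpha,\beta)\to0$, the two bounds meet without any assumption of competition.

## 4 Construction

Fix a set $A\subset(0,\infty)$ of *eligible ages*, and run a Poisson clock of rate $\mu$ independently of $S_i$. At each tick, do the following.

1. **Selection:** Find the youngest pending event whose age lies in $A$.
2. **Triggering:** If there is one, it triggers an effect now. Otherwise, emit a noise event.

The effects coincide with the ticks, so they are independent of the causes.

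We take $A$ to be a union of short intervals that lie very far apart. Suppose the earlier intervals have produced pairs at rate $x$. The causes and ticks that remain have rates $\lambda-x$ and $\mu-x$, and at the next, much larger lag they are nearly independent. The delay density on that interval is therefore about $(\lambda-x)(\mu-x)/m$. Averaging its negative logarithm over $x\in[0,m]$ gives $h_0+1$.

For constant noise, we run the clock at rate $m$, so that every tick finds a cause, and add independent noise of rate $\lambda_j=\mu-m$. The edge is then invisible in the data, although suppressing all cause events would lower the effect rate from $\mu$ to $\lambda_j$.

## 5 Related Work

Our starting point is the delayed-effect guarantee of Cüppers et al. [1]. That independent delays can be identified from unmatched sequences goes back to Milne [2] and Brown [3]. For instantaneous Poisson thinning, Qiao et al. [8] observe that a single pair is always reversible. We consider positive delays only.

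The closest thresholds come from network security. He and Tong [9] and Marano et al. [10] determine how much flow can be embedded in independent traffic under a bound on the maximum delay. Holroyd et al. [11] study the tails of Poisson matchings. Entropy differs from both criteria, since it does not change when parts of the delay distribution are moved far apart.

Entropy comparisons between delays and interarrival times are familiar from timing channels [12]. For independently displaced Poisson points, Woo [13] shows that the mutual information equals the saving in Sec. 2 plus the conditional entropy of the hidden matching. To our knowledge, the least delay entropy of an online matching has not been studied before.

The order of decisions matters for our bound. In the random assignment problem, where the whole instance is visible, the limiting cost of an optimal edge has mean $\pi^2/6$ [14]. Its entropy is thus at most $1+\log(\pi^2/6)<1.5$, whereas Theorem 2 requires more than $1.71$ at the same rates.

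Our proofs borrow three ideas. Relative entropy as a Lyapunov function goes back to Holley [15]. Deriving void probabilities from positive association is standard [16]. The product $(\lambda-x)(\mu-x)$ is the mean-field law of greedy matching, as in Holroyd, Martin and Peres [17]; we realize it on the time axis.

## 6 Conclusion

We determined the best entropy condition for orienting a pair of event sequences under competitive mechanisms. It lies exactly one nat above the break-even point of the CASCADE score, and under constant noise the noise term drops out. For all excitatory mechanisms, the margin is more than one bit and at most one nat.

**Limitations** Without competition, our bounds leave a gap of at most $\log(4/3)<0.29$ nats. The identifiability results concern the observed law of a pair, and we do not claim that CASCADE attains them. They do not cover rates that depend on hidden state other than the pending ages. The construction needs dependent delays and uses a widely scattered delay distribution.

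**Future Work** The main open question is whether every online attribution satisfies $H(p)\ge h_0+1$.

## A Theory

### A.1 Proof - Saturation

*Proof of Theorem 1.* Let $\mathcal O_t$ be the observed history, without the attributions. Intensities with respect to $\mathcal O_t$ are conditional expectations of those with respect to $\mathcal H_t$ [4].

Under (a), each sequence is the cause in some mechanism, so both have constant $\mathcal O_t$-intensity. Watanabe's theorem gives (b). Conversely, (b) gives (a) through a reverse mechanism that never triggers.

Assume (b). Then $\mathbb E[R(\eta_t)\mid\mathcal O_t]=\mu$ for almost every $t$, and by stationarity for $t=0$. Let $\sigma_t$ be the set of ages of *all* cause events up to time $t$.

On the event that $S_j$ has no point in $[-W,0]$, we have $\sigma_0\cap[0,W]\subset\eta_0$. Both this event and $\sigma_0$ are $\mathcal O_0$-measurable, so monotonicity gives $R(\sigma_0\cap[0,W])\le\mu$ on it. The event has positive probability and is independent of $\sigma_0$. Hence the inequality holds almost surely, and letting $W\to\infty$ yields

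$$R(\eta_0)\le R(\sigma_0)\le\mu\quad\text{almost surely.}\tag{2}$$

Since $\mathbb ER(\eta_0)=\mu$, we obtain (c).

Finally, under (c) both $\mathcal H_t$-intensities are constant. Watanabe's theorem gives (b). It also shows that the true matching is an online attribution. ∎

### A.2 Proof - Reduction to a Single Attribution

Fix an online attribution. Let $\eta$ be the set of pending ages just before a typical effect, and let $Y\in\eta$ be the age it selects, if any. Then $\mathbb P(Y\in dy)=\beta p(y)\,dy$. As Poisson arrivals see time averages, $\eta$ has the law of $\eta_0$. Its intensity is

$$\nu(y)=\lambda-m\int_0^yp .$$

Since $Y\in\eta$, we have $\beta p\le\nu$, that is, $-\nu'\le\mu\nu$. Thus $\nu(y)\ge\lambda e^{-\mu y}$, and $\log\nu$ is $\mu$-Lipschitz. Put

$$b=\beta p/\nu\le1,\qquad J=-\int\nu\, b\log b\ \in[0,\infty].$$

The substitution $x=m\int_0^yp$ gives $\int p\log\nu=\log\lambda-\psi(\alpha)$. With $p=\nu b/\beta$ and Eq. (1), we find

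$$H(p)=h_0+1+J/\beta-\psi(\beta).\tag{3}$$

**Lemma 6.** *Let $\rho\ge\beta p$ be a positive function with $\mathbb P(\eta\cap B=\emptyset)\ge\exp(-\int_B\rho)$ for all Borel sets $B$. Then $a=\beta p/\rho$ satisfies $-\int\rho\, a\log a\ge\beta\psi(\beta)$.*

*Proof.* Let $a_0(u)=e^{-u}\mathbf 1\{e^{-u}>1-\beta\}$ for $u>0$. For $\theta\in(0,1)$, put $B=\{a>\theta\}$ and $x=\int_B\rho<\infty$. Then $\mathbb P(Y\in B)\le\min(\beta,1-e^{-x})=\int_0^xa_0$, so

$$\int\rho\,(a-\theta)_+=\mathbb P(Y\in B)-\theta x\le\int(a_0-\theta)_+ .$$

Since $\int\rho a=\int a_0=\beta$, it follows that $\int\rho\min(a,\theta)\ge\int\min(a_0,\theta)$.

Now integrate against $d\theta/\theta$, using $\int_0^1\min(z,\theta)\,d\theta/\theta=z-z\log z$ for $z\in[0,1]$. This gives $-\int\rho a\log a\ge-\int a_0\log a_0=\beta\psi(\beta)$. ∎

Two of the three bounds in Theorem 2 follow. As $J\ge0$, Eq. (3) gives $H(p)\ge h_0+1-\psi(\beta)$. As $\eta_0\subset\sigma_0$, Lemma 6 applies with $\rho\equiv\lambda$ and gives $H(p)\ge\log(\beta/\lambda)+\psi(\beta)=h_0+1-\psi(\alpha)$.

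### A.3 Proof - Arbitrary Interactions

Fix $W$ with $\gamma:=\beta\int_0^Wp>0$. In this subsection, all sets of ages are restricted to $[0,W]$. We have $\gamma<1$, because this window is empty with positive probability.

Let $P$ be the law of $\eta$, and let $\Pi$ be the Poisson law with intensity $\nu$. Since $\eta$ is a subset of a Poisson process of rate $\lambda$, its $n$-point Janossy densities are at most $\lambda^n$. Hence $f=dP/d\Pi$ exists and

$$\log f(\zeta)\le\lambda W+\mu W|\zeta|.\tag{4}$$

In particular, $D(P\|\Pi)=\mathbb E\log f(\eta)$ is finite.

Let $\xi$ be the pending set just after the typical effect. It equals $\eta-Y$ if an age $Y\le W$ is selected, and $\eta$ otherwise.

**Lemma 7.** $\mathbb E\log f(\xi)\ge\mathbb E\log f(\eta)$.

*Proof.* For small $\delta>0$, let $\tilde P$ be the law that $\eta_\delta$ would have if no attribution were made during $(0,\delta]$. It arises from $P$ by shifting all ages, truncating at $W$, and adding independent new causes. The same operation sends $\Pi$ to the Poisson law $\tilde\Pi$ with intensity $\tilde\nu(y)=\nu((y-\delta)_+)$. By data processing, $D(\tilde P\|\tilde\Pi)\le D(P\|\Pi)$.

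The function $\log(d\tilde\Pi/d\Pi)$ is a constant plus a sum over points, and both $\tilde P$ and $\tilde\Pi$ have intensity $\tilde\nu$. Moreover, $|\log(\tilde\nu/\nu)|\le\mu\delta$. Together with Gibbs' inequality, this gives

$$\int\log f\,d\tilde P\le D(\tilde P\|\Pi)=D(\tilde P\|\tilde\Pi)+D(\tilde\Pi\|\Pi)\le D(P\|\Pi)+O(\delta^2).\tag{5}$$

An effect occurs in $(0,\delta]$ with probability $\kappa=1-e^{-\mu\delta}$, independently of $\eta_0$ and of the new causes. Let $\hat P_\delta$ be the law of $\eta_\delta$ given this event. Stationarity yields $P=(1-\kappa)\tilde P+\kappa\hat P_\delta$. Integrating $\log f$ and using Eq. (5), we get

$$\int\log f\,d\hat P_\delta\ge D(P\|\Pi)-O(\delta).$$

Except with conditional probability $O(\delta)$, the interval contains exactly one effect and no new cause. Thus $\hat P_\delta$ is within $O(\delta)$, in total variation, of the law of $\xi$ shifted by a uniform amount in $(0,\delta)$ and truncated. The set $\xi$ has Janossy densities, and translation is continuous in $L^1$. So $\hat P_\delta$ converges in total variation to the law of $\xi$.

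Under each $\hat P_\delta$, the number of points is dominated by a Poisson variable with mean $\lambda W$. By Eq. (4), $\max(\log f,-L)$ is therefore uniformly integrable for each $L$. Letting $\delta\to0$ gives $\mathbb E\max(\log f(\xi),-L)\ge D(P\|\Pi)$. Now let $L\to\infty$. ∎

The next lemma contains the counting argument.

**Lemma 8.** *Let $c$ measurably choose a point $c(\zeta)\in\zeta$ from each nonempty finite set $\zeta\subset[0,W]$. Let $q\ge0$ have integral $Q=3\gamma/4$, with $0<\gamma<1$, and define*

$$K\varphi(\zeta)=\int\mathbf 1\{c(\zeta+y)=y\}\,\varphi(\zeta+y)\,q(y)\,dy .$$

*Then there is a measurable $G$ with $G=Ke^G$ and $0\le G\le-\log(1-\gamma)$.*

*Proof.* The integral $K^n1(\zeta)$ runs over tuples $(y_1,\dots,y_n)$ with $c(\zeta+y_1+\dots+y_k)=y_k$ for all $k$. The unordered set determines $y_n$, then $y_{n-1}$, and so on. At most one ordering contributes, so

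$$K^n1\le Q^n/n!.\tag{6}$$

Set $G_0=0$ and $G_{n+1}=Ke^{G_n}$. This sequence increases. Define numbers $s_0=0$, $s_1=Q$ and

$$s_{n+1}=s_n+\frac{Q}{n+1}\left(e^{s_n}-e^{s_{n-1}}\right),\qquad L_n=\frac{e^{s_n}-e^{s_{n-1}}}{s_n-s_{n-1}} .$$

Then $s_{n+1}-s_n=L_1\cdots L_n\,Q^{n+1}/(n+1)!$.

We show by induction that $G_n\le s_n$. If this holds up to $n$, convexity gives $e^{G_k}-e^{G_{k-1}}\le L_k(G_k-G_{k-1})$ for $k\le n$. With Eq. (6),

$$G_{n+1}-G_n\le L_nK(G_n-G_{n-1})\le\dots\le L_1\cdots L_n\,K^{n+1}1\le s_{n+1}-s_n .$$

By monotone convergence, $G=\lim G_n$ solves $G=Ke^G$, and $G\le s(Q):=\lim s_n$.

It remains to bound $s(Q)$. At $Q=3/4$, the recursion gives the following values, rounded upward.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $s_n$ | 0.750 | 1.169 | 1.445 | 1.636 | 1.770 | 1.862 | 1.923 |
| $s_n-s_{n-1}$ | 0.750 | 0.419 | 0.276 | 0.192 | 0.135 | 0.093 | 0.061 |

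As long as $s_n\le2.08$, the next increment is at most $6.01/(n+1)$ times the current one. By induction, all later terms are at most

$$1.923+0.061\cdot\frac{6.01/8}{1-6.01/9}<2.08 .$$

As a function of $Q$, each increment $s_n-s_{n-1}$ is a power series with nonnegative coefficients that starts at $Q^n$. Their sum is $s(Q)=Q+\frac12Q^2+\frac5{12}Q^3+\cdots$.

Write $s(3\gamma/4)=\sum_ka_k\gamma^k$. The first three partial sums of the $a_k$ are at most $0.75$, $1.04$ and $1.21$. All others are below $2.08<1+\frac12+\frac13+\frac14$. Hence $\sum_{k\le n}a_k\le\sum_{k\le n}1/k$ for every $n$. Summation by parts gives $s(3\gamma/4)\le\sum_k\gamma^k/k=-\log(1-\gamma)$. ∎

*Proof of Theorem 2.* Take $q=\frac34\beta p$ on $[0,W]$, so that $q/\nu=\frac34b$. Let $c(\zeta)$ be the smallest $y\in\zeta$ that maximizes $b(y)f(\zeta-y)$, and let $G$ be given by Lemma 8. Where $f(\zeta)>0$, define

$$T(\zeta)=\max_{y\in\zeta}\frac{q(y)f(\zeta-y)}{\nu(y)f(\zeta)},\qquad T(\emptyset)=0 .$$

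Mecke's formula for $\Pi$ gives

$$\mathbb E\big[T(\eta)e^{G(\eta)}\big]\le\int f\cdot Ke^G\,d\Pi=\mathbb E\,G(\eta).$$

Let $E$ be the event that an age $Y\le W$ is selected, so $\mathbb P(E)=\gamma$. Since $\log T\le Te^G-1-G$,

$$\mathbb E[\log T(\eta);E]\le\mathbb E[G(\eta);E^c]-\gamma\le-(1-\gamma)\log(1-\gamma)-\gamma=-\gamma\psi(\gamma).$$

On $E$, we have $\log T(\eta)\ge\log\frac34+\log b(Y)+\log f(\xi)-\log f(\eta)$. Off $E$, we have $\xi=\eta$. Lemma 7 therefore yields

$$-\mathbb E[\log b(Y);E]\ge\gamma\left(\psi(\gamma)-\log\tfrac43\right).$$

As $W\to\infty$, the left side increases to $J$ and $\gamma\to\beta$. By Eq. (3), $H(p)\ge h_0+1-\log\frac43$. Together with Appx. A.2, this proves the inequality.

By Appx. A.1, the true matching of a non-identifiable excitatory mechanism is an online attribution between independent Poisson processes. This proves the second claim. ∎

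### A.4 Proof - Competing Causes

*Proof of Theorem 3.* Suppose a competitive mechanism is not identifiable. Its matching is then an online attribution. By Eq. (3) and Lemma 6 with $\rho=\nu$, it suffices to show that

$$\mathbb P(\eta_0\cap B=\emptyset)\ge\exp\Big(-\int_B\nu\Big).\tag{7}$$

By taking monotone limits, we may assume $B\subset[0,W)$.

**Coupling** Condition on $\mathcal H_{-W}$. Give every cause event its own clock, which is an independent unit-rate Poisson process on $(-W,0]\times(0,\infty)$. A pending event born at time $s$ fires at a point $(t,u)$ of its clock if $u\le r(t-s,\xi)$, where $\xi$ holds the ages of the other pending events.

By Eq. (2) and Fubini's theorem, almost surely, for almost every $t$, every subset of $\sigma_t$ has total rate at most $\mu$. The construction therefore has finitely many jumps. It has the intensities of the mechanism, and intensities determine the conditional law [5].

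Now add one cause event, with its clock, at a time in $(-W,0]$. For almost every such addition, the enlarged system also has finitely many jumps, by Mecke's formula. We claim that its pending set always contains the original one.

The inclusion holds initially. Suppose it holds before a jump at which an event that is pending in both systems fires in the enlarged one. Its rate in the original system is at least as large, so it fires there too. The claim follows by induction over the jumps.

**Void Probability** Condition also on the clocks of the causes born by time $-W$. Give each later cause an independent uniform label in $\{1,\dots,n\}$. These causes, with their clocks and labels, form a Poisson process.

Let $N_k$ count those with label $k$ that are pending at time $0$ with age in $B$. By the coupling, each $N_k$ is an increasing function of this Poisson process. Let $x\le\lambda W$ be the conditional mean of $\sum_kN_k$. For large $n$, Harris' and Markov's inequalities give, conditionally,

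$$\mathbb P(N_1=\dots=N_n=0)\ge\prod_k\mathbb P(N_k=0)\ge(1-x/n)^n\longrightarrow e^{-x}.$$

Since $\mathbb Ex=\int_B\nu$, Jensen's inequality gives Eq. (7). ∎

### A.5 Proof - Optimality of One Nat

*Proof of Theorem 4.* Take independent Poisson processes of causes and ticks, with rates $\lambda$ and $\mu$. We choose intervals $I_k=[D_k,D_k+\delta_k)$ for $k\ge0$, with $D_0>0$ and $D_{k+1}>D_k+\delta_k+1$, and set $A=\bigcup_kI_k$.

**The Matching** At stage $k$, consider all cause-tick pairs with lag in $I_k$, in order of increasing lag. Match a pair if both of its events are still unmatched.

The graph of these pairs has finite components. Indeed, after shifting the ticks by $-D_k$, no edge crosses an empty gap of length $\delta_k$, and such gaps occur infinitely often in both directions. Each stage is thus well defined and commutes with time shifts.

Whether $(s,t)$ is matched depends only on pairs of smaller lag that share $s$ or $t$. These pairs end by time $t$, so recursively the decision uses only events up to $t$. Each tick takes the youngest pending cause with age in $A$, if one exists, which is the rule of Sec. 4.

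**Choice of Intervals** Fix $\theta\in(0,1)$ with $-\log(1-\theta)\le\varepsilon$. Let $m_k$ be the rate of pairs matched before stage $k$, so $m_0=0$. Given $m_k<m$, put

$$g_k=(\lambda-m_k)(\mu-m_k),\qquad \delta_k=\min\left\{\frac{\theta g_k}{2\lambda\mu(\lambda+\mu)},\ \frac{m-m_k}{2\lambda\mu}\right\}.$$

The unmatched causes $U$ and the unmatched ticks $V$ are shift-equivariant functions of Poisson processes. They are therefore jointly mixing, and their counts are square integrable. For bounded intervals $B$ and $B'$,

$$\mathbb E[U(B)\,V(B'+D)]\to g_k|B||B'|\quad\text{as }D\to\infty .$$

Approximating a diagonal strip by rectangles from inside and outside, we see that the rate of $U$–$V$ pairs with lag in $[D,D+\delta_k)$ tends to $g_k\delta_k$. Choose $D_k$ so large that this rate is at least $(1-\theta/2)g_k\delta_k$.

By Mecke's formula, pairs with lag in $I_k$ that share an event with another such pair have rate at most $\lambda\mu(\lambda+\mu)\delta_k^2$. Every other $U$–$V$ pair with lag in $I_k$ is matched. Hence $\Delta_k=m_{k+1}-m_k$ satisfies

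$$(1-\theta)g_k\delta_k\le\Delta_k\le\lambda\mu\delta_k\le(m-m_k)/2 .$$

It follows that $m_{k+1}<m$. Moreover, $m_k\to m$, since otherwise $g_k$ and $\delta_k$ would stay bounded away from zero.

**Entropy** The delay law gives mass $\Delta_k/m$ to $I_k$. Its entropy is at most that of the density that is uniform on each $I_k$ with the same masses. Since $(\lambda-x)(\mu-x)$ decreases on $[0,m]$,

$$\begin{aligned}H(p)&\le-\sum_k\frac{\Delta_k}{m}\log\frac{\Delta_k}{m\delta_k}\le\varepsilon+\log m-\sum_k\frac{\Delta_k}m\log g_k\\&\le\varepsilon+\log m-\frac1m\int_0^m\log\big((\lambda-x)(\mu-x)\big)\,dx=h_0+1+\varepsilon .\end{aligned}$$

**The Mechanisms** The resulting process has rates

$$r(y,\xi)=\mu\,\mathbf 1\{y\in A,\ \xi\cap A\cap[0,y)=\emptyset\},\qquad r_0(\eta)=\mu\,\mathbf 1\{\eta\cap A=\emptyset\}.$$

Here $R\equiv\mu$ and $r$ is nonincreasing in $\xi$, so the mechanism is competitive.

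For constant noise, perform the construction with ticks of rate $m$. The unmatched ticks then have rate zero, so almost surely there are none, and $H(p)\le h_1+1+\varepsilon$. Add independent Poisson noise of rate $\lambda_j=\mu-m$. Now $r_0\equiv\lambda_j$ and $R(\eta)=\lambda_j+m\mathbf 1\{\eta\cap A\ne\emptyset\}$, so this mechanism is competitive too.

In both cases, $S_i$ and $S_j$ are independent Poisson processes of rates $\lambda$ and $\mu$. The same construction with the two types exchanged gives a competitive mechanism $j\to i$ with pair rate $m$ and the same observed law. ∎
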